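\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\hO}{\widehat{\mathcal O}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fB}{\mathfrak B}
\newcommand{\vp}{\varpi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The fundamental principle with convolution in time]{The fundamental principle for p.d.e.\ over tame rings of time convolutions, and controllability of networks}
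\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear systems on $\R\times\R^n$ that are differential in space and whose coefficients are compactly supported convolutions in time. A ring of symbols of such convolutions is called tame if it is closed under differentiation and its nonzero elements have separated zeros and satisfy a \L ojasiewicz inequality. We show that every system over a tame ring obeys the Ehrenpreis--Palamodov fundamental principle in smooth or Gevrey functions. For smooth functions, and for differential rings containing the time derivative and an invertible shift, tameness is also necessary. Networks of second order hyperbolic and parabolic equations with constant, branch dependent coefficients lead to tame rings if their scaled lengths are commensurate within each type. For such networks, coupled through p.d.e.\ in further variables, behavioural controllability is equivalent to torsion freeness.
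\end{abstract}
\maketitle

\section{Introduction}
Describing a linear system by a module is useful to the extent that the module governs the trajectories. For p.d.e.\ with constant coefficients this is guaranteed by the fundamental principle of Ehrenpreis and Palamodov \cite{Ehr70,Pal,Hor}. An inhomogeneous system is solvable once finitely many compatibility conditions hold, and every solution of a homogeneous system is an integral of exponential polynomial solutions. Multidimensional systems theory rests on these facts \cite{Obe,PS}. With time as the only variable, a similar role is played by the B\'ezout property of the coefficient ring. It is known for commensurate delays \cite{GL}. Woittennek and Mounier \cite{WM} proved it for networks of second order p.d.e.\ whose branches have commensurate lengths and one common characteristic polynomial. This raises the question of how far the two theories combine: over which rings of convolutions in time does the fundamental principle hold in any number of space variables?

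Some restriction is needed. For general convolution systems in several variables the exponential solutions need not be dense \cite{Gur}, and two incommensurate delays can already destroy the link between spectral controllability and parametrization \cite{VZ}. For one equation in one variable, expansion of the solutions is an interpolation problem on the zeros of the symbol \cite{BT79}. In several variables there are positive results for slowly decreasing complete intersections \cite{BT80}, for classes of ideals of exponential polynomials \cite{BTY,BY86,BY95}, and for analytic signals \cite{BO}. The closest work is that of Matsubara-Heo \cite{MH}. Using residue currents, he obtained division with bounds, solvability and density of exponential solutions for systems of p.d.e.\ with commensurate time lags. There the coefficients are rational functions of $s$ and of one exponential.

We answer the question by a condition on single functions of one variable, called \emph{tameness} (Definition~\ref{def:tame}). Over a tame ring, every system in every dimension satisfies both halves of the fundamental principle (Theorem~\ref{thm:main}). No special form of the kernels and no complete intersection hypothesis is required. To our knowledge, the integral representation for arbitrary systems is new even for commensurate lags. Conversely, take smooth signals and a ring of symbols that is closed under $d/ds$ and contains $s$ and $e^{\pm\tau s}$ for some $\tau>0$. If all pairs of equations in one unknown on $\R^2$ have closed range, then the ring is tame (Theorem~\ref{thm:converse}). It follows that the fundamental principle for all p.d.e.\ with algebraic coefficients and algebraic time delays is equivalent to a conjecture of Ehrenpreis on zeros in one variable. We do not prove that conjecture.

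We apply these results to networks in which each branch has its own constant coefficients, hyperbolic and parabolic branches occur together, and the coupling conditions are p.d.e.\ in further variables. The scaled lengths must be commensurate within each of the two types. For these networks, behavioural controllability \cite{Wil}, torsion freeness and the existence of a parametrization are equivalent. Without further variables, and for independent equations, they are also equivalent to flatness. Our signals are smooth or Gevrey functions on the whole space, not the Boehmians of \cite{WM}.

As in the classical theory, the proof uses induction on the number of variables and cohomology with bounds \cite{Ehr70,Pal,Hor}. Its local part is a quantitative use of two known ideas, privileged polydiscs \cite{Dou} and meromorphic generalized inverses \cite{BKL}. We keep track of finitely many polynomials in the coefficients on which all estimates depend. One and the same inductive step then adds either a polynomial variable or the transcendental variable $s$.

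Section~\ref{sec:models} introduces the models, and Section~\ref{sec:tame} shows that their coefficient ring is tame. The division theory occupies Section~\ref{sec:div}. It yields the fundamental principle and its converse in Section~\ref{sec:fp}, and the controllability results in Section~\ref{sec:contr}. Section~\ref{sec:ex} contains an example. Standard tools are collected in the appendices.

\section{Networks as convolutional systems}\label{sec:models}
\subsection{Signals and operators}
Let $\xi=(t,y)\in\R\times\R^n$, $n\ge0$, with dual variables $z=(s,\zeta)$. In the \emph{smooth case}, $\cE=C^\infty(\R^{1+n})$ and $\omega(r)=\log(1+r)$. In the \emph{Gevrey case}, $\omega(r)=\log(1+r)+\sqrt r$, and $\cE$ is the Fr\'echet space of smooth $w$ with
\[
\sup_\alpha\sup_K\frac{|\partial^\alpha w|}{h^{|\alpha|}\alpha!^2}<\infty
\quad\text{for all $h>0$ and all compact $K$.}
\]
We use maximum norms, so the balls $B(p,r)$ are polydiscs. In any number of variables, and for $\Lambda\ge2$, put
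\[
\rho(z)=\rho_\Lambda(z)=\Lambda\prod_j\exp\big(|\re z_j|+\omega(|z_j|)\big).
\]
Unless $\Lambda$ is specified, it equals $2$. Constants can be absorbed into powers of $\rho$. The function $\log\rho$ is plurisubharmonic, and
\begin{equation}\label{eq:rho}
\rho(z')\le\rho(z)^M\ \text{ if }|z-z'|\le2,\qquad
\rho_\Lambda(s,\zeta)=\rho_{\rho_\Lambda(s)}(\zeta),
\end{equation}
where $M$ depends only on the dimension.

Write $\cO$, $\cO_z$ and $\hO_z$ for the entire functions, the germs at $z$ and the formal power series at $z$. Let $\cA$ be the ring of those $f\in\cO$ with $|f|\le\rho^\nu$ for some $\nu$. By the Paley--Wiener theorem \cite{BMT,Ehr70}, these are the symbols of the compactly supported convolutions $f(\partial)$ on $\cE$, where $f(\partial)e^{z\cdot\xi}=f(z)e^{z\cdot\xi}$. The pairing $\langle f,w\rangle=(f(\partial)w)(0)$ identifies $\cA$ with the dual of $\cE$. A subset of $\cA$ is equicontinuous exactly when its elements admit a common $\nu$.

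\subsection{The class of models}
We consider branch variables $w_i\in C^2([0,\ell_i];\cE)$, $i=1,\dots,l$, and a vector $u$ with entries in $\cE$, subject to
\begin{subequations}\label{eq:net}
\begin{gather}
\partial_x^2w_i=\sigma_i(\partial_t)w_i+B_i(\partial)u,\qquad
\sigma_i=\alpha_is^2+\beta_is+\gamma_i\ne0,\\
\sum_{i=1}^l\Big(L_i(\partial)\binom{w_i(0)}{\partial_xw_i(0)}
+M_i(\partial)\binom{w_i(\ell_i)}{\partial_xw_i(\ell_i)}\Big)+D(\partial)u=0.\label{eq:bc}
\end{gather}
\end{subequations}
Here $\alpha_i\ge0$, $\beta_i,\gamma_i\in\R$, and $B_i,L_i,M_i,D$ are arbitrary matrices over $\C[s,\zeta]$. Thus a copy of the network is attached to each point $y$, and the copies interact through p.d.e.\ in $(t,y)$. Note that $\sigma_i$ does not involve $\partial_y$. We assume that there are $\tau>0$ and $\kappa\in\C$ with $\kappa^2\in\R$ such that
\begin{equation}\label{eq:comm}
\ell_i\sqrt{\alpha_i}\in\Q\tau\quad\text{if }\alpha_i>0,\qquad
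\ell_i\sqrt{\beta_i}\in\Q\kappa\quad\text{if }\alpha_i=0.
\end{equation}
No relation between $\tau$ and $\kappa$ is required. If $\kappa\ne0$ we work in the Gevrey case. If $\kappa=0$, either case may be used.

\subsection{The behaviour and the system module}
Let $\cR_{\tau,\kappa}$ be the ring of entire functions $a(s)$ that, for large $|v|$, are finite sums
\begin{equation}\label{eq:ring}
a(v^2)=\sum_{j,k\in\Q}b_{jk}(v)\,e^{j\tau v^2+k\kappa v},
\qquad b_{jk}\text{ meromorphic at }v=\infty.
\end{equation}
This ring lies in $\cA$ and is closed under $d/ds$. Put
\[
C_i(x)=\cosh(x\sqrt{\sigma_i}),\qquad S_i(x)=\sinh(x\sqrt{\sigma_i})/\sqrt{\sigma_i}.
\]
Up to a function holomorphic at $v=\infty$, $\sqrt{\sigma_i}$ equals $\sqrt{\alpha_i}\,v^2$ if $\alpha_i>0$, and $\sqrt{\beta_i}\,v$ otherwise. Hence $C_i(\ell_i)$, $S_i(\ell_i)$ and $(C_i(\ell_i)-1)/\sigma_i$ belong to $\cR_{\tau,\kappa}$. For suitable $\tau,\kappa$, so do the symbols of the rings of \cite{GL,WM}.

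As in \cite{WM}, variation of constants solves the Cauchy problem in $x$ uniquely:
\[
w_i(x)=C_i(x)w_i(0)+S_i(x)\partial_xw_i(0)+\frac{C_i(x)-1}{\sigma_i}B_iu.
\]
Substitution in \eqref{eq:bc} gives a system $R(\partial)w=0$ for the vector $w$ formed by $u$ and the Cauchy data. The matrix $R$ has entries in $\cR_{\tau,\kappa}[\zeta]$.

\begin{definition}
The \emph{behaviour} and the \emph{system module} of an $m\times q$ matrix $R$ over $\cA$ are
$\fB=\{w\in\cE^q:R(\partial)w=0\}$ and $\Sigma=\cA^q/R^T\cA^m$.
\end{definition}

\section{The ring $\cR_{\tau,\kappa}$ is tame}\label{sec:tame}
For an entire function $a\ne0$ of one variable put $\eta_a(s)=\min\{1,\dist(s,a^{-1}(0))\}$.

\begin{definition}\label{def:tame}
The function $a$ is \emph{$N$-tame} for $\rho$ if
\[
(\eta_a/\rho)^N\le|a|\le\rho^N\quad\text{on }\C
\]
and $|s-s'|\ge\rho(s)^{-N}$ for any two distinct zeros $s,s'$. A \emph{tame ring} is a $\Q$-algebra of entire functions, closed under $d/ds$, in which every nonzero element is $N$-tame for some $N$.
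\end{definition}

The zeros of an $N$-tame function have multiplicity at most $N$. The definition also gives the following \emph{gap property}. If $b$ and $ab$ are $N$-tame and $a(c)=0$, then
\begin{equation}\label{eq:gap}
b(c)=0\qquad\text{or}\qquad|b(c)|\ge\rho(c)^{-N(N+1)}.
\end{equation}
To verify tameness we use an elementary estimate. Suppose that $0<|b|\le A$ on a disc $B(s,\eta)$. Harnack's inequality for $\log(A/|b|)$ and Cauchy's inequality give
\begin{equation}\label{eq:harnack}
|b^{(j)}(s)|\le j!\,(2/\eta)^jA^{2/3}|b(s)|^{1/3}.
\end{equation}

\begin{proposition}\label{prop:tame}
The ring $\cR_{\tau,\kappa}$ is tame.
\end{proposition}
\begin{proof}
Let $a\ne0$. After rescaling $\tau$ and $\kappa$, the indices in \eqref{eq:ring} are integers. The required inequalities hold on any compact set for large $N$. So it suffices to prove them far out in a narrow sector around each direction.

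If $\kappa\ne0$, then $\re(\kappa\sqrt s)$ vanishes only for real $s$, whereas $\re s$ vanishes only for imaginary $s$. Hence in a narrow sector one of $e^{\tau s}$, $e^{\kappa\sqrt s}$, call it $Y$, either equals $1$ or satisfies $|\log|Y||\ge c|s|^{1/2}$ with $c>0$. Call the other one $X$. Let $K$ be the field of germs at infinity in the sector generated by $Y$ and the functions meromorphic at $v=\infty$. A nonzero polynomial in $Y$ is dominated by one of its terms. Therefore each element of $K$, and of $K[X^{\pm1}]$, is holomorphic and bounded by a power of $\rho$ for large $|s|$. Moreover $K'\subset K$ and $X'/X\in K$.

We claim that $K[X^{\pm1}]$ contains an element $b$ such that $b$ divides $a$, $a$ divides a power of $b$, and $(b,b')=(1)$. If $X$ is algebraic over $K$, this ring is a field and $b=1$ will do. Otherwise let $b$ be the product of the distinct monic irreducible factors $p\ne X$ of $a$. It is enough to show that $p$ does not divide $p'=dp/ds$. Suppose it does, and let $p$ have degree $e$ and constant term $p_0$. Then $p'/p\in K$, and comparing the extreme coefficients gives $eX'/X=p_0'/p_0$. So $X^e/p_0$ is constant, a contradiction.

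Far out in the sector, $a$ and $b$ thus have the same zeros, and for some $N$
\[
|b|+|b'|\ge\rho^{-N},\qquad |b|+|b''|\le\rho^N,\qquad |a|\ge|b|^N\rho^{-N'}
\]
with a further constant $N'$. In a smaller sector, Taylor's formula separates the zeros, and \eqref{eq:harnack} with $j=0,1$ gives the lower bound.
\end{proof}

\begin{remark}
Assumption \eqref{eq:comm} cannot simply be dropped. If $\alpha$ is a Liouville number, the zeros of $\sinh s\,\sinh\alpha s$ are not separated in the smooth case.
\end{remark}

We also need to know that polynomials are tame in a uniform way. Let $\cG$ be a finite set of polynomials on $\C^e$ with rational coefficients. We always assume that it contains the coordinates. We say that $\Lambda\ge2$ \emph{dominates} $P\in\C^e$, with respect to $\cG$, if
\[
g(P)=0\quad\text{or}\quad\Lambda^{-1}\le|g(P)|\le\Lambda\qquad\text{for every }g\in\cG.
\]
Polynomials and polynomial matrices are identified with their coefficient vectors.

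\begin{lemma}\label{lem:poly}
For each $d$ there are $\cG$ and $N$ such that every nonzero $a\in\C[s]$ of degree at most $d$ is $N$-tame for $\rho_\Lambda$ whenever $\Lambda$ dominates $a$.
\end{lemma}
\begin{proof}
The leading coefficient has modulus at least $\Lambda^{-1}$. So $|a|\ge\Lambda^{-1}\eta_a^d$, and the roots have modulus at most $1+\Lambda^2$. The upper bound for $|a|$ is clear. Let $s_1,\dots,s_r$ be the distinct roots, with multiplicities $m_i$. The $r\times r$ Hankel determinant of the power sums of the roots equals $\prod m_i\prod_{i<j}(s_i-s_j)^2\ne0$. Multiplied by a power of the leading coefficient, it is an integer polynomial in the coefficients. Include these polynomials in $\cG$, for all degrees up to $d$ and all $r$. Then $|s_i-s_j|\ge\Lambda^{-N}$.
\end{proof}

\section{Division with bounds over a tame ring}\label{sec:div}
\subsection{The statement to be proved by induction}
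Let $P$ be a $q\times m$ matrix of entire functions. For $f\in\cO^q$ put
\[
[f]_L(z)=\inf_g\max_{|\alpha|\le L}|\partial^\alpha(f-Pg)(z)|/\alpha!,
\]
where $g$ runs over the polynomial vectors. Write $H^\infty(U)$ for the bounded holomorphic functions on $U$. We consider three properties of $P$ and $\rho=\rho_\Lambda$.
\begin{itemize}
\item[(L)] For every point $p$ and every $\lambda\ge\rho(p)$ there is a polydisc $U$, with centre $c$, such that $B(p,\lambda^{-N})\subset U\subset B(p,\lambda^{-1})$, and there is a linear map $H:H^\infty(U)^q\to H^\infty(U)^m$ of norm at most $\lambda^N$ such that $PHf=f$ whenever $f\in P\hO_c^m$.
\item[(D)] If $f\in P\cO^m$ and $|f|\le\rho^\nu$, then $f=Pg$ with $g$ entire and $|g|\le\rho^{\nu'}$.
\item[(F)] If $f\in\cO^q$ and $[f]_L\le\rho^\nu$, then $f\in h+P\cO^m$ with $h$ entire and $|h|\le\rho^{\nu'}$.
\end{itemize}
The \emph{constants} of these properties are $N$, $L$ and the function $\nu\mapsto\nu'$.

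A \emph{format} in $n$ variables specifies the size of a matrix over $\C[\zeta_1,\dots,\zeta_n]$ and a bound for its degree. An \emph{entire family} $P(s)$ is a matrix of a given format whose coefficients are entire functions of $s$. A \emph{differential polynomial} is a polynomial over $\Q$ in these coefficients and their derivatives.

\begin{proposition}\label{prop:div}
The following statements hold for every $n\ge0$.
\begin{itemize}
\item[$(A_n)$] For each format in $n$ variables there is a finite set $\cG$ such that {\rm(L), (D), (F)} hold on $\C^n$ for every $P$ of this format and every $\Lambda$ dominating $P$. The constants depend only on the format.
\item[$(B_n)$] Fix a format in $n$ variables and an integer $N_g$ for each differential polynomial $g$. Then there is a finite set $\cT$ of differential polynomials with the following property. If $P(s)$ is an entire family and each $g(P)$, $g\in\cT$, is zero or $N_g$-tame for $\rho_\Lambda$, then {\rm(L), (D), (F)} hold on $\C^{1+n}$. The constants depend only on the format and the $N_g$.
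\end{itemize}
In particular, {\rm(L), (D), (F)} hold for every matrix over $\cR[\zeta]$ if $\cR$ is tame.
\end{proposition}

For $(A_0)$, let $\cG$ consist of all minors. Let $H$ be the inverse of a largest nonsingular submatrix, padded with zeros. Then $PHP=P$ and $\|H\|\le\Lambda^N$, which gives (L) and (D). Property (F) is trivial with $L=0$.

Next, $(B_n)$ implies $(A_{n+1})$. Regard a polynomial matrix in $(s,\zeta)$ as an entire family. Each $g(P)$ is then a polynomial in $s$ of bounded degree, whose coefficients are polynomials over $\Q$ in those of $P$. Take $N_g$ from Lemma~\ref{lem:poly}, and form $\cG$ by pulling back the sets of that lemma for the finitely many $g\in\cT$.

It remains to deduce $(B_n)$ from $(A_n)$. Throughout this deduction, $N$ denotes a constant that may grow from line to line and depends only on the format and the $N_g$. A function is called \emph{tempered} if it is bounded by a power of $\rho$ whose exponent depends only on these data and on the exponents of the given functions. We put into $\cT$ every differential polynomial whose tameness is used. At each stage the data leave only finitely many possibilities, so $\cT$ is finite.

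\subsection{The exceptional frequencies}
\begin{lemma}\label{lem:res}
For each format there is a finite list of tuples $(P_1,\dots,P_r)$ of polynomial matrices, with coefficients that are polynomials over $\Q$ in those of $P_0=P$, having the following property. For every field $K\supset\Q$ and every $P$ of this format over $K[\zeta]$, some tuple in the list satisfies, over $K[\zeta]$,
\[
\ker P_i=\operatorname{im}P_{i+1}\quad(0\le i<r),\qquad\ker P_r=0.
\]
\end{lemma}
\begin{proof}
Consider the polynomial ring over $\Q$ in the coefficients of $P$, and let $B$ be its quotient by a prime ideal. Hilbert's syzygy theorem provides a tuple over the fraction field of $B$. Clear denominators and lift the coefficients. By generic freeness there is $b\in B\setminus\{0\}$ such that the complex is exact over $B_b[\zeta]$ and the cokernel of $P_0$ is flat over $B_b$. The complex then stays exact under every homomorphism $B_b\to K$. Noetherian induction completes the proof.
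\end{proof}

Apply the lemma to the family $P(s)$, with $K$ the field of meromorphic functions. This gives entire families $P_0=P,P_1,\dots,P_r$. For $c=(c_0,c')\in\C\times\C^n$ put $\vp=s-c_0$ and
\[
\cS_c(P)=\{f\in\hO_c^q:\ \vp^jf\in P\hO_c^m\text{ for some }j\}.
\]
The ring $\hO_c[1/\vp]$ is flat over $K[\zeta]$. Hence, over $\hO_c$,
\begin{equation}\label{eq:exact}
P_iP_{i+1}=0,\qquad\ker P_i\subset\cS_c(P_{i+1})\quad(i<r),\qquad\ker P_r=0.
\end{equation}

Let $b_0(s)$ be the product of those functions $g(P_i(s))$ that do not vanish identically, where $0\le i\le r$ and $g$ runs through the set given by $(A_n)$ for the format of $P_i$. It is tame. Let $Z$ be its zero set and $\eta=\eta_{b_0}$. Since all factors are at most $\rho^N$ in modulus,
\begin{equation}\label{eq:generic}
(\rho(s)/\eta(s))^N\text{ dominates }P_i(s)\qquad\text{for }s\notin Z.
\end{equation}

Multiplication by $P$ modulo $\vp^{J+1}$ is described by a block Toeplitz matrix $T_J(c_0)$ over $\C[\zeta]$, with blocks $P^{(j)}(c_0)/j!$. It acts on \emph{$J$-jets}, that is, on polynomials in $\vp$ of degree at most $J$ whose coefficients are functions of $\zeta$. Apply \eqref{eq:gap} with $a=b_0$. For any fixed $J$, and with $N$ depending on $J$, we get
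\begin{equation}\label{eq:special}
\rho(c_0)^N\text{ dominates }T_J(c_0)\qquad\text{for }c_0\in Z.
\end{equation}
This statement and the next two lemmas apply equally to each $P_i$.

\begin{lemma}\label{lem:torsion}
There is $k\ge1$, depending only on the data, such that $\vp^k\cS_c(P)\subset P\hO_c^m$ for all $c$. If $c_0\notin Z$, then $\cS_c(P)=P\hO_c^m$.
\end{lemma}
\begin{proof}
By flatness, $\cS_c(P)$ is generated by vectors $f\in\C\{\vp\}[\zeta]^q$ such that $\vp^jf\in P\,\C\{\vp\}[\zeta]^m$ for some $j$. Let $d\ge1$ bound the degree of such an $f$. Multiply $f$ by a small positive constant and by
\[
\prod_{i=1}^n\Big(\frac{\sinh((\zeta_i-c_i')/d)}{(\zeta_i-c_i')/d}\Big)^d,
\]
which is a unit of $\hO_c$. We may thus assume that $|f|\le\exp\sum|\re\zeta_i|$ for small $\vp$, and that $f(s,\cdot)\in P(s)\cO^m$ for small $\vp\ne0$. Now use \eqref{eq:generic} and property (D) of $(A_n)$ with $\nu=1$. We obtain
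\[
f(s,\cdot)=P(s)g_s,\qquad|g_s|\le C\eta(s)^{-k}\quad\text{on }B(c',1).
\]
Here $C$ depends on $c$, but $k$ depends only on the data. No regularity of $g_s$ in $s$ is needed.

Suppose that $\vp^kf\notin P\hO_c^m$. By Krull's intersection theorem, some functional of finite order at $c$ vanishes on $P\hO_c^m$ but not on $\vp^kf$. Write it as
\[
h\longmapsto\text{the coefficient of $\vp^e$ in }\ell(\vp)h(s,\cdot),
\]
where $\ell$ is a polynomial whose coefficients are functionals of finite order at $c'$. Testing on $\vp^jPg(\zeta)$, $0\le j\le e$, shows that $\ell(\vp)P(s)=O(\vp^{e+1})$ in a finite dimensional space of such functionals. Hence
\[
\ell(\vp)\vp^kf(s,\cdot)=\vp^k\ell(\vp)P(s)g_s=O(\vp^{e+1}),
\]
a contradiction. If $c_0\notin Z$, the $g_s$ are bounded for $s$ near $c_0$, and the argument works with $0$ in place of $k$.
\end{proof}

Choose one $k$ for all the $P_i$ and put $\Delta=b_0^k$. Then $\Delta\,\cS_c(P_i)$ lies in the image of $P_i$ over $\hO_c$, for every $c$.

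\subsection{Local inverses}
\begin{lemma}\label{lem:local}
Property {\rm(L)} holds for $P$. The polydisc $U=D\times U'$ can be chosen so that $\eta\ge\lambda^{-N}$ on the circle $\partial D$, and so that there are operators
\[
E(s):H^\infty(U')^q\to H^\infty(U')^m,
\]
holomorphic near $\overline D$, with $\|E\|\le\lambda^N$ and $PEP=\Delta P$ on $\overline D$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} Let $p=(p_0,p')$ and $|c_0-p_0|\le1$. Put $e=k$ if $c_0\in Z$, and $e=0$ otherwise. Let $\mu\ge\lambda$ dominate $T=T_e(c_0)$. Apply property (L) of $(A_n)$ to $T$ at $p'$, with parameter $\mu\lambda$. It gives a polydisc $U'$ with centre $c'$ and an operator $H_T$. On $V=H^\infty(U')^q$ define operator functions $G$ and $W$ by
\[
G(\vp)v=H_T(\vp^ev),\qquad
PG=(\text{polynomial in $\vp$ of degree}\le e)+\vp^{e+1}W.
\]
For $|\vp|\le1$ their norms are at most $\mu^N$. Hence $(1+\vp W)^{-1}$ is holomorphic, of norm at most $2$, near the closure of $D=B(c_0,\varepsilon)$, where $\varepsilon=\mu^{-N}\le(2\lambda)^{-1}$.

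\textbf{Step 2.} We claim that
\begin{equation}\label{eq:inverse}
PG(1+\vp W)^{-1}f=\vp^ef\qquad\text{for }f\in V[[\vp]]\cap\cS_c(P).
\end{equation}
Let $v_0$ be the constant term of $f$. By Lemma~\ref{lem:torsion}, the jet $\vp^ev_0$ lies in the formal image of $T$ at $c'$. Thus $TH_T(\vp^ev_0)=\vp^ev_0$, which means that
\begin{equation}\label{eq:v}
PGv_0=\vp^e(1+\vp W)v_0.
\end{equation}
In particular $(1+\vp W)v_0\in\cS_c(P)$. So $(f-(1+\vp W)v_0)/\vp$ again lies in $V[[\vp]]\cap\cS_c(P)$. Iteration gives $f=(1+\vp W)\sum v_j\vp^j$, where each $v_j$ satisfies \eqref{eq:v}. This proves \eqref{eq:inverse}.

\textbf{Step 3.} We now choose $c_0$. For $c_0\in Z$, \eqref{eq:special} allows $\mu=\lambda^N$. This leads to a radius $\varepsilon_1=\lambda^{-N}$, which we take so small that $B(c_0,2\varepsilon_1)\cap Z=\{c_0\}$. If some $c_0\in Z$ satisfies $|c_0-p_0|\le\varepsilon_1/2$, we use it. Otherwise $\eta(p_0)>\varepsilon_1/2$, and we take $c_0=p_0$. By \eqref{eq:generic}, $\mu$ can again be a fixed power of $\lambda$, and we arrange that $\varepsilon\le\varepsilon_1/4$. In both cases $U$ has the required size and $\eta\ge\lambda^{-N}$ on $\partial D$.

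\textbf{Step 4.} Put $E=(\Delta/\vp^e)G(1+\vp W)^{-1}$. The first factor is entire, and the maximum principle bounds it by $\lambda^N$. Taking $f=Pg$ in \eqref{eq:inverse}, with $g\in H^\infty(U')^m$, gives $PEP=\Delta P$.

Finally, let $f\in H^\infty(U)^q$, and let $g_0$ be the image of its $e$-jet under $H_T$. Write
\[
f-Pg_0=(\text{polynomial in $\vp$ of degree}\le e)+\vp^{e+1}f_1
\]
and put $Hf=g_0+\vp G(1+\vp W)^{-1}f_1$. Cauchy's inequalities give $\|H\|\le\lambda^N$. If $f\in P\hO_c^m$, the polynomial part vanishes and $f_1\in\cS_c(P)$. Then $PHf=f$ by \eqref{eq:inverse}.
\end{proof}

\subsection{From local to global}
We use the tempered cochains of Appendix~\ref{app:cech}, with coboundary $\delta$. Identities between cochains are understood after raising the level by a controlled amount. A tempered $0$-cocycle is a tempered entire function.

\begin{lemma}\label{lem:glue}
Let $\varphi$ be a tempered cocycle of any degree whose germs at each point $c$ lie in $\cS_c(P_i)$. Then $\Delta^{r+1-i}\varphi=P_i\psi$ for some tempered cocycle $\psi$.
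\end{lemma}
\begin{proof}
We use descending induction on $i$. By Lemma~\ref{lem:torsion}, property (L) and \eqref{eq:balls}, we have $\Delta\varphi=P_i\chi$ for a tempered cochain $\chi$. Then $P_i\delta\chi=0$. If $i=r$, it follows from \eqref{eq:exact} that $\chi$ is a cocycle. If $i<r$, then \eqref{eq:exact} shows that the induction hypothesis applies to $\delta\chi$. Together with Lemma~\ref{lem:cech} it gives $\Delta^{r-i}\delta\chi=P_{i+1}\delta\chi_1$ with $\chi_1$ tempered. Take $\psi=\Delta^{r-i}\chi-P_{i+1}\chi_1$.
\end{proof}

\begin{lemma}\label{lem:interp}
Fix $J$. For each $c_0\in Z$ let $v_{c_0}$ be a $J$-jet whose coefficients are entire and bounded by $\rho(c_0,\zeta)^\nu$. Then some tempered entire function has these jets. Moreover, if $f$ is tempered and $f/b_0^j$ is entire, for a fixed $j$, then $f/b_0^j$ is tempered.
\end{lemma}
\begin{proof}
Choose radii $\varepsilon_{c_0}=\rho(c_0)^{-N}$ such that the discs $B(c_0,4\varepsilon_{c_0})$ are disjoint. Outside the discs $B(c_0,\varepsilon_{c_0}/2)$, the function $1/b_0$ is tempered. The maximum principle in $s$ now gives the second claim.

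For the first, put $\varphi_p=v_{c_0}$ if $|p_0-c_0|\le\varepsilon_{c_0}$, and $\varphi_p=0$ if there is no such $c_0$. At a high level, the nonzero components of $\delta\varphi$ are defined on sets that avoid the discs of half radius. So $\delta\varphi/b_0^{J+1}$ is a tempered cocycle. By Lemma~\ref{lem:cech} it equals $\delta\chi$ with $\chi$ tempered. The function $\varphi-b_0^{J+1}\chi$ is as required.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{prop:div}]
Property (L) is Lemma~\ref{lem:local}. Let $J$ bound the multiplicities of the zeros of $\Delta^{r+2}$.

\textbf{Property (D).} Let $f\in P\cO^m$ be tempered. For $c_0\in Z$, its $J$-jet lies in the image of $T_J(c_0)$. By $(A_n)$, \eqref{eq:special} and \eqref{eq:rho}, this jet has a preimage bounded by a fixed power of $\rho(c_0,\zeta)$. Lemma~\ref{lem:interp} then gives
\[
f=Pg_0+\Delta^{r+1}f_1
\]
with $g_0$ and $f_1$ entire and tempered. The germs of $f_1$ lie in $\cS_c(P)$. By Lemma~\ref{lem:glue} in degree $0$, $\Delta^{r+1}f_1=Pg_1$ with $g_1$ entire and tempered.

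\textbf{Property (F).} Let $L_0$ be an order that serves in $(A_n)$ for the formats of both $P(s)$ and $T_J$, and put $L=L_0+J$. Assume that $[f]_L\le\rho^\nu$. Then $[f]_L$ bounds the quantity $[\,\cdot\,]_{L_0}$ both for $f(s,\cdot)$ relative to $P(s)$ and for the $J$-jet of $f$ relative to $T_J(c_0)$.

Apply property (F) of $(A_n)$ to the jets at $c_0\in Z$. Interpolate the tempered parts by Lemma~\ref{lem:interp}, and the preimages, without bounds, by Cartan's Theorem~B. We get
\[
f=h_0+Pg_0+\Delta^{r+2}f_1,
\]
where all terms are entire and $h_0$ is tempered. Next apply (F) of $(A_n)$ to $f(s,\cdot)$ for $s\notin Z$, using \eqref{eq:generic}. After subtracting $h_0$ and dividing by $\Delta(s)^{r+2}$ we find
\[
f_1(s,\cdot)\in h_s+P(s)\cO^m,\qquad|h_s(\zeta)|\le\big(\rho(s,\zeta)/\eta(s)\big)^{\nu_1}.
\]

For each point $p$ take $U$ and $E$ from Lemma~\ref{lem:local} with $\lambda=\rho(p)$, and put
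\[
\varphi_p=(\Delta-PE)f_1\quad\text{on }U.
\]
Since $(\Delta-PE)P=0$, we have $\varphi_p(s,\cdot)=(\Delta-PE)h_s$ for $s\in\partial D$. The maximum principle in $s$ shows that $\varphi$ is a tempered $0$-cochain. The germs of $\delta\varphi$ lie in the image of $P$. By Lemmas~\ref{lem:glue} and~\ref{lem:cech}, $\Delta^{r+1}\delta\varphi=P\delta\chi$ with $\chi$ tempered. Therefore $\tilde h=\Delta^{r+1}\varphi-P\chi$ is a tempered entire function. It is congruent to $\Delta^{r+2}f_1$ modulo the image of $P$ locally, and hence globally. Take $h=h_0+\tilde h$.
\end{proof}

\subsection{The relations are finitely generated}
\begin{proposition}\label{prop:syz}
Let $\cR$ be tame and let $P$ be a matrix over $\cR[\zeta]$. There are finitely many vectors over $\cA$ that generate the kernel of $P$ over $\cA$ and over every $\cO_z$.
\end{proposition}
\begin{proof}
We keep the notation above. If $r=0$, the kernels vanish. Otherwise, for $c_0\in Z$, let $e$ be the order of $\Delta$ at $c_0$, and consider the Toeplitz matrix of $P_1$ modulo $\vp^e$. By Lemma~\ref{lem:res}, its kernel is generated by the columns of a matrix $Y_{c_0}$ whose coefficients are the values at $c_0$ of members of a fixed finite subset of $\cR$. We add zero columns so that all these matrices have the same number of columns. By \eqref{eq:gap}, $\rho(c_0)^N$ dominates $Y_{c_0}$.

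Regard the columns as jets. Lemma~\ref{lem:interp} gives a matrix $Y$ over $\cA$ with $Y\equiv Y_{c_0}$ modulo $\vp^e$ for all $c_0\in Z$. Then $P_1Y/\Delta$ is a matrix over $\cA$ annihilated by $P$.

Now let $f\in\cA^m$ and $Pf=0$. By \eqref{eq:exact}, Lemma~\ref{lem:torsion} and (D) for $P_1$, we have $\Delta f=P_1g$ with $g$ over $\cA$. The jet of $g$ at $c_0$ lies in the kernel of the Toeplitz matrix. By flatness and $(A_n)$, it equals $Y_{c_0}h_{c_0}$, where $h_{c_0}$ is bounded by a fixed power of $\rho(c_0,\zeta)$. Interpolating the $h_{c_0}$ gives $g=Yh+\Delta g_1$ with $h$ and $g_1$ over $\cA$. Hence
\[
f=(P_1Y/\Delta)h+P_1g_1.
\]
The same argument, without bounds, applies to germs.
\end{proof}

\section{The fundamental principle}\label{sec:fp}
\subsection{Tameness is sufficient}
Given a behaviour $\fB$ and an integer $L$, let $\mathcal X_L$ be the set of pairs $(z,\phi)$ such that
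\[
\phi(\xi)=\sum_{|\alpha|\le L}\phi_\alpha\frac{\xi^\alpha}{\alpha!},\qquad
\phi_\alpha\in\C^q,\qquad\sum_{\alpha,i}|\phi_{\alpha,i}|\le1,\qquad\phi\,e^{z\cdot\xi}\in\fB.
\]
It is a closed subset of a finite dimensional space. We come to the main result.

\begin{theorem}\label{thm:main}
Let $\cR$ be a tame ring, let $n\ge0$, and let $R$ be any $m\times q$ matrix over $\cR[\zeta_1,\dots,\zeta_n]$, with behaviour $\fB$.
\begin{enumerate}
\item[(a)] The annihilator of $\fB$ is $R^T\cA^m=\cA^q\cap R^T\cO^m$.
\item[(b)] There is a finite matrix $R_1$ over $\cA$ such that, for $v\in\cE^m$, the system $R(\partial)w=v$ has a solution $w\in\cE^q$ if and only if $R_1(\partial)v=0$.
\item[(c)] There is an integer $L$ such that $\fB$ consists exactly of the integrals
\[
w(\xi)=\int_{\mathcal X_L}\phi(\xi)\,e^{z\cdot\xi}\,d\mu(z,\phi),
\]
where $\mu$ is a complex Borel measure with $\int\rho^\nu d|\mu|<\infty$ for every $\nu$. These integrals converge absolutely in $\cE^q$.
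\end{enumerate}
\end{theorem}
\begin{proof}
Put $P=R^T$. Property (D) says that $P\cA^m=\cA^q\cap P\cO^m$. We have
\[
\langle f,\phi\,e^{z\cdot\xi}\rangle=\sum\phi_\alpha\cdot\partial^\alpha f(z)/\alpha!,
\]
and $\phi\,e^{z\cdot\xi}\in\fB$ exactly when this functional vanishes on $Pg$ for all polynomial $g$. By Appendix~\ref{app:facts}, $P\cA^m$ is therefore the annihilator of the exponential polynomial solutions. This proves (a). By the closed range theorem, the range of $R(\partial)$ is the annihilator of the kernel of $P$ in $\cA^m$. Proposition~\ref{prop:syz} now gives (b).

For (c), take $L$ from (F). The admissible measures form a Fr\'echet space $\mathcal M$ with norms $\int\rho^\nu d|\mu|$. Every continuous seminorm of $\phi\,e^{z\cdot\xi}$ is bounded by a power of $\rho(z)$. So integration is a continuous map $I:\mathcal M\to\fB$.

Consider a set of continuous functionals on $\fB$ whose image under the transpose $I'$ is equicontinuous. Represent them by vectors $f\in\cA^q$. Testing on Dirac measures and using finite dimensional duality, we get
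\[
[f]_L(z)=\max_{\phi:\,(z,\phi)\in\mathcal X_L}|\langle f,\phi\,e^{z\cdot\xi}\rangle|\le\rho(z)^\nu
\]
with a common $\nu$. By (F), there are entire $h$ with $|h|\le\rho^{\nu'}$ and $f-h\in P\cO^m$. By (a), $f$ and $h$ agree on $\fB$. The given set is thus equicontinuous, and the surjectivity criterion of Appendix~\ref{app:facts} shows that $I$ is onto.
\end{proof}

\subsection{Tameness is necessary}
\begin{theorem}\label{thm:converse}
In the smooth case, let $\cR\subset\cA$ be a $\Q$-algebra of functions of $s$ that is closed under $d/ds$ and contains $s$ and $e^{\pm\tau s}$ for some $\tau>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cR$ is tame.
\item[(ii)] The conclusions of Theorem~\ref{thm:main} hold for all $n$ and all matrices over $\cR[\zeta]$.
\item[(iii)] For $n=1$ and all $p_1,p_2\in\cR[\zeta]$, the map $w\mapsto(p_1(\partial)w,p_2(\partial)w)$ from $C^\infty(\R^2)$ to $C^\infty(\R^2)^2$ has closed range.
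\end{enumerate}
\end{theorem}
\begin{proof}
Only (iii)$\Rightarrow$(i) remains to be shown. The open mapping and Hahn--Banach theorems turn (iii) into the following statement:
\begin{itemize}
\item[$(*)$] If $f\in p_1\cA+p_2\cA$ and $|f|\le\rho^\nu$, then $f=p_1g_1+p_2g_2$ with $|g_i|\le\rho^{\nu'}$, where $\nu'$ depends only on $p_1$, $p_2$ and $\nu$.
\end{itemize}
Let $0\ne a\in\cR$, let $c$ be a zero of $a$ of multiplicity $m$, and put $\vp=s-c$. All exponents below are independent of $c$. By the maximum principle, $a/\vp$ and $a^2/\vp^{m+1}$ are bounded by a fixed power of $\rho$.

\textbf{Step 1: multiplicities.} We may assume that $\tau\ge1$. Let
\[
\theta=s^3e^{\pm\tau s},\qquad p_1=a'\zeta-\theta a,\qquad p_2=a^2.
\]
Near $c$ we have $p_1=a'(\zeta-\gamma)$, where $\gamma=\theta a/a'$ is holomorphic, $\gamma(c)=0$ and $\gamma'(c)=\theta(c)/m$. Thus $p_1$ divides $\vp^{m-1}(\zeta^{m+1}-\gamma^{m+1})$ in $\C\{\vp\}[\zeta]$. Truncating the quotient gives
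\[
\vp^{m-1}\zeta^{m+1}\in p_1\C[s,\zeta]+\vp^{2m}\cA.
\]
Put $\psi(\zeta)=\sinh^{m+1}(\zeta/(m+1))$, so that $|\psi|\le e^{|\re\zeta|}$. Multiplying by $(a^2/\vp^{2m})(\psi/\zeta^{m+1})$, we find that
\[
f=\psi(\zeta)\,a^2/\vp^{m+1}\in p_1\cA+p_2\cA.
\]
Apply $(*)$, substitute $\zeta=\gamma(s)$, divide by $a^2$ and let $s\to c$. The result is
\[
\Big|\frac{\theta(c)}{m(m+1)}\Big|^{m+1}=|g_2(c,0)|\le\rho(c)^{\nu'}.
\]
Since $a$ has exponential type, Jensen's formula gives $m=O(|c|)$. For large $|c|$ and the appropriate sign in $\theta$, the fraction therefore has modulus at least $\rho(c)^{1/2}$. Hence the multiplicities are bounded, say by $m_0$.

\textbf{Step 2: separation.} Choose $\beta\in\C$ so that $1/\vp-\beta a'/\vp^m$ is entire. Then
\[
a/\vp=a\,(1/\vp-\beta a'/\vp^m)+a'\,(\beta a/\vp^m)\in a\cA+a'\cA.
\]
Apply $(*)$ to the pair $(a,a')$ and put $\zeta=0$. We get $1/\vp=g_1+g_2a'/a$ with $|g_2|\le\rho^{\nu'}$. Comparison of residues shows that $g_2(c)=1/m$ and that $g_2$ vanishes at all other zeros of $a$. By Cauchy's inequality for $g_2'$, those zeros lie at distance at least $\rho(c)^{-N}$ from $c$.

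\textbf{Step 3: the lower bound.} The pair $(a,0)$ shows that $a(\partial_t)$ has closed range on $C^\infty(\R)$. Hence $a$ is slowly decreasing (Appendix~\ref{app:facts}). Let $W$ be the component of $\{|a|<\rho^{-C}\}$ that contains $c$. The maximum principle on $W$, applied to the entire function $g_2^{m_0}\vp^m/a$, gives $|a^{(m)}(c)|\ge\rho(c)^{-N}$. Consequently, for larger $N$,
\[
|a(s)|\ge\rho(c)^{-N}|\vp|^m\qquad\text{if }|\vp|\le\rho(c)^{-N}.
\]
Remove these discs, for all zeros $c$, from any component of $\{|a|<\rho^{-C}\}$. On what remains, the minimum principle bounds $|a|$ from below by a fixed negative power of $\rho$. Thus $a$ is tame.
\end{proof}

Let $\cR_{\rm alg}$ be the ring of finite sums $\sum p_j(s)e^{\tau_js}$, where the $\tau_j$ are real algebraic numbers and the polynomials $p_j$ have algebraic coefficients. A conjecture of Ehrenpreis (cf.\ \cite{Ehr70,BY86}) asserts that the distinct zeros of each nonzero element satisfy $|s-s'|\ge\rho(s)^{-N}$ for some $N$, with $\rho$ as in the smooth case.

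\begin{corollary}
This conjecture is true if and only if the conclusions of Theorem~\ref{thm:main} hold, in the smooth case, for all $n$ and all matrices over $\cR_{\rm alg}[\zeta]$.
\end{corollary}
\begin{proof}
A nonzero $a\in\cR_{\rm alg}$ solves a differential equation with constant coefficients, of some order $d$, whose characteristic roots are real. So $(a,\dots,a^{(d-1)})^T=e^{sA}v$ with $v\ne0$ and $\|e^{-sA}\|\le\rho^N$. By \eqref{eq:harnack}, the lower bound of Definition~\ref{def:tame} holds for $a$. The conjecture is therefore equivalent to the tameness of $\cR_{\rm alg}$.
\end{proof}

\section{Controllability analysis}\label{sec:contr}
We use the patching notion of \cite{Wil,PS}, with a gap that allows for delays.

\begin{definition}
The behaviour $\fB$ is \emph{controllable} if there is $r>0$ with the following property. For all $w_1,w_2\in\fB$ and all open sets $U_1,U_2\subset\R^{1+n}$ at distance greater than $r$, some $w\in\fB$ equals $w_1$ on $U_1$ and $w_2$ on $U_2$.
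\end{definition}

\begin{theorem}\label{thm:contr}
Let $\cR$ be tame and let $R$ be an $m\times q$ matrix over $\cR[\zeta]$. In particular, $R$ may come from a network \eqref{eq:net} satisfying \eqref{eq:comm}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\fB$ is controllable.
\item[(ii)] The trajectories with compact support are dense in $\fB$.
\item[(iii)] $\Sigma$ is torsion free.
\item[(iv)] $\cO_z^q/R^T\cO_z^m$ is torsion free for every $z$.
\item[(v)] $\fB$ is the range of $Q(\partial)$ for some matrix $Q$ over $\cR[\zeta]$.
\end{enumerate}
If $n=0$, these conditions mean that $R(s)$ has constant rank. If the rows of $R$ are independent, they mean that $\{z:\operatorname{rank}R(z)<m\}$ has codimension at least two.
\end{theorem}
\begin{proof}
(v)$\Rightarrow$(i). Write $w_i=Q(\partial)v_i$ and patch $v_1$ and $v_2$ with a cut-off function in $\cE$. This works for large $r$ because the kernel of the convolution $Q(\partial)$ has compact support.

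(i)$\Rightarrow$(ii). Patch a trajectory on a large ball with zero outside a larger ball.

(ii)$\Rightarrow$(iii). Let $af\in R^T\cA^m$ with $0\ne a\in\cA$. If $w\in\fB$ has compact support, so has $f(\partial)\cdot w$. This function is annihilated by $a(\partial)$, so its Fourier transform vanishes. By density, $f$ annihilates $\fB$. Theorem~\ref{thm:main}(a) gives $f\in R^T\cA^m$.

For the remaining implications, choose $Q$ over $\cR[\zeta]$ whose columns span the kernel of $R$ over the fraction field. The torsion submodule in (iii) or (iv) is $\ker Q^T/\operatorname{im}R^T$, taken over $\cA$ or $\cO_z$. By Proposition~\ref{prop:syz}, all these kernels have a common finite set of generators. By Theorem~\ref{thm:main}(a), a generator lies in $R^T\cA^m$ if and only if it lies in every $R^T\cO_z^m$. Thus (iii) and (iv) are equivalent. The range of $Q(\partial)$ is closed by Theorem~\ref{thm:main}(b), so it is the annihilator of $\ker Q^T$. Under (iii) this is $\fB$, which gives (v).

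For $n=0$, the rank condition follows from the Smith form over $\cO_z$. If the rows are independent, the module in (iv) has projective dimension at most one. Its associated primes then have height at most one. A prime of height one is associated exactly when it contains all maximal minors.
\end{proof}

The flatness criterion of \cite{WM} extends to mixed networks with branch dependent coefficients, provided flat outputs are formed with operators from $\cA$.

\begin{corollary}
Let $n=0$, let $\cR\supset\C$ be tame, and let the rows of $R$ be independent. Then $\fB$ is controllable if and only if $\Sigma$ is free.
\end{corollary}
\begin{proof}
A free module is torsion free. Conversely, let $R(s)$ have rank $m$ for all $s$. If $q=m$, then $\Sigma=0$ by Theorem~\ref{thm:main}(a).

Let $q>m$. The pairs $(s,G)\in\C\times\C^{q\times(m+1)}$ with $\operatorname{rank}R(s)G<m$ form an analytic set of codimension two. Its projection to the second factor has measure zero. After a constant change of the unknowns, the first $m+1$ columns of $R$ therefore have rank $m$ everywhere. Their maximal minors lie in $\cR$ and have no common zero. By (D), they generate the unit ideal of $\cA$. So these columns can be completed by one row to a matrix of determinant one. Extend that row by zeros and append the last $q-m-1$ rows of the identity matrix. This completes $R$ to an invertible matrix over $\cA$, and the added rows give a basis of $\Sigma$.
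\end{proof}

\section{An example: strings and rods coupled along a line}\label{sec:ex}
Let $n=1$ and $0\le x\le1$. In the Gevrey case, consider
\[
\partial_x^2w_1=\partial_t^2w_1,\qquad\partial_x^2w_2=\partial_tw_2,\qquad
w_i(0)=u,\qquad\partial_xw_i(1)=\partial_y^2w_i(1).
\]
Thus a string and a heat conducting rod at each point $y$ share one input, and their far ends are coupled along $y$. Here $\tau=\kappa=1$. With $v_i=w_i(1)$, the system reduces to $u=p_1v_1=p_2v_2$, where
\[
p_i=C_i-\zeta^2S_i,\qquad C_i=C_i(1),\quad S_i=S_i(1).
\]
At a common zero of $p_1$ and $p_2$ we have $C_1S_2-C_2S_1=0$. This function of $s$ is nonzero at $s=i\pi$, so its zeros are isolated. For each $s$, the polynomial $p_1(s,\cdot)$ has at most two zeros, because $C_1^2-s^2S_1^2=1$. The common zeros therefore form a discrete set.

By Theorem~\ref{thm:contr} the system is controllable, and every trajectory has the form
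\[
v_1=p_2(\partial)v,\qquad v_2=p_1(\partial)v,\qquad u=(p_1p_2)(\partial)v,\qquad v\in\cE.
\]
The module is not free, since the rank of $(p_1,-p_2)$ drops at $(s,\zeta)=(0,\pm1)$. Theorem~\ref{thm:main}(c) describes the ambiguity in $v$: two parameters of the same trajectory differ by an absolutely convergent series of exponential polynomials of bounded degree, indexed by the common zeros.

\section{Conclusion}
For smooth signals and differential rings of symbols containing the time derivative and an invertible shift, the fundamental principle in all dimensions is decided by the behaviour of single functions of $s$ near their zeros. The resulting condition, tameness, holds for mixed hyperbolic and parabolic networks under \eqref{eq:comm}. It takes the place of the B\'ezout property in their controllability analysis.

We have not treated distributions, proper spatial subdomains, or branch operators $\sigma_i$ that contain $\partial_y$. For $n\ge1$ we also leave open whether constant rank implies that $\Sigma$ is free.

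\appendix
\section{Cochains with bounds}\label{app:cech}
Put $B_\nu(p)=B(p,\rho(p)^{-\nu})$. A \emph{tempered $j$-cochain of level $\nu$} assigns to each tuple of points $(p^0,\dots,p^j)$ a holomorphic function, or vector, on $\bigcap_iB_\nu(p^i)$ that is bounded by $\rho^\nu$. By restriction it is also a cochain of every higher level. Let $\nu^*=M(\nu+2)$. If the balls $B_{\nu^*}(p^i)$ have a common point, then \eqref{eq:rho} gives
\begin{equation}\label{eq:balls}
B_{\nu^*}(p^0)\subset\bigcap_iB_\nu(p^i).
\end{equation}
The next lemma adapts the standard argument of \cite[Section~7.6]{Hor} to these balls.

\begin{lemma}\label{lem:cech}
A tempered cocycle of degree $j\ge1$ and level $\nu$ is the coboundary of a tempered cochain of some level $\nu'$. Here $\nu'$ depends on $\nu$, $j$ and the dimension, but not on $\Lambda$.
\end{lemma}
\begin{proof}
Choose a smooth partition of unity $(\chi_i)$ with $\operatorname{supp}\chi_i\subset B_\nu(z_i)$ and $|\nabla\chi_i|\le\rho^N$, such that at most $\rho(z)^N$ supports meet $B(z,1)$. To obtain it, start from a periodic partition at unit scale, and multiply each piece by a periodic partition whose scale is a negative power of the local value of $\rho$.

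We prove by induction on $j$ the corresponding statement for cochains of $\bar\partial$-closed $(0,l)$-forms, for all $l$, on the same sets, with $L^2$ norms bounded by powers of $\rho(p^0)$. For a cocycle $\varphi$ put
\[
\psi_{p^0\dots p^{j-1}}=\sum_i\chi_i\,\varphi_{z_ip^0\dots p^{j-1}}.
\]
Then $\delta\psi=\varphi$, and $\bar\partial\psi$ is a cocycle of closed forms, of degree $j-1$, with bounds of the same kind.

If $j=1$, then $\bar\partial\psi$ is a global form. Solve $\bar\partial u=\bar\partial\psi$ by H\"ormander's theorem with weight $N\log\rho$, and take $\psi-u$. If $j>1$, the induction hypothesis gives $\bar\partial\psi=\delta\psi_1$ with $\psi_1$ closed. Solve $\bar\partial u=\psi_1$ on each of the convex intersections, and take $\psi-\delta u$.

For $l=0$, the mean value inequality and \eqref{eq:balls} turn the $L^2$ bounds into pointwise bounds at a higher level.
\end{proof}

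\section{Results quoted from the literature}\label{app:facts}
\emph{Local algebra.} The rings $\cO_z$ and $\hO_z$ are flat over the polynomials, and $\hO_c$ is flat over $\C\{\vp\}[\zeta]$. Let $P$ and $f$ be entire. By Krull's intersection theorem and Cartan's Theorem~B \cite{Hor}, the following are equivalent:
\begin{itemize}
\item $f\in P\cO^m$;
\item $f\in P\cO_z^m$ for all $z$;
\item $f\in P\hO_z^m$ for all $z$;
\item for all $z$, every functional of finite order at $z$ that annihilates the image of $P$ also annihilates $f$.
\end{itemize}

\emph{H\"ormander's theorem} \cite[Theorem~4.4.2]{Hor}. On a pseudoconvex open set, let $\Phi$ be plurisubharmonic and let $g$ be a $\bar\partial$-closed $(0,l+1)$-form with $\int|g|^2e^{-\Phi}<\infty$. Then $g=\bar\partial u$, where, in Euclidean norms,
\[
\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}.
\]

\emph{Fr\'echet spaces} \cite[Chapter~26]{MV}. Let $I$ be a continuous linear map between Fr\'echet spaces. Its range is closed if and only if the range of $I'$ is weak-$*$ closed, and it is then the annihilator of $\ker I'$. The map $I$ is onto if and only if the preimage under $I'$ of every equicontinuous set is equicontinuous.

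\emph{Slowly decreasing functions} \cite{Ehr60,BT79}. Let $a\ne0$, and suppose that $a(\partial_t)$ has closed range on $C^\infty(\R)$. Then there is $C$ such that every component $W$ of $\{|a|<\rho^{-C}\}$ is bounded and satisfies $\sup_W\log\rho\le C\inf_W\log\rho$.

\end{document}
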